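\documentclass[12pt,oneside]{article}
\usepackage{amsmath,amssymb}
\usepackage[T1]{fontenc}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}{Remark}[section]
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\ad}{ad}
\DeclareMathOperator{\Ad}{Ad}
\DeclareMathOperator{\supp}{supp}

\begin{document}

\title{{\bf Singular Riesz distributions and the Lukacs--Olkin--Rubin property on symmetric cones}\\
{\small (Running title: \textbf{Riesz distributions and independence})}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

{\small {\bf Abstract.} Let $X$ and $Y$ be independent random elements of the closure of an irreducible symmetric cone, with an invertible sum. Suppose that $X$ is not concentrated on an affine hyperplane and that $Y$ is invertible with positive probability. We prove that if $X+Y$ is independent of the quotient of $X$ by $X+Y$, for some Borel division algorithm, then $X$ and $Y$ have Riesz distributions with a common scale and a common Jordan frame. No density, moment or invariance is assumed, and the distribution of $X$ may be singular. We also determine which algorithms go with which parameters. The symmetric square root admits only the Wishart distributions.}

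\section{Introduction}

Analysis on Euclidean Jordan algebras has given multivariate statistics both a language for the Wishart distribution and a supply of new models. Among these are the Riesz distributions of Hassairi and Lajmi \cite{HL01}. They are generated by the positive measures $R_s$ whose Laplace transforms are generalized powers, the parameter $s$ running over a set $\Xi$ found by Gindikin \cite{Gi}. For many values of $s$, the measure $R_s$ lives on the boundary of the cone. Hassairi and Lajmi \cite{HL17} have constructed these singular measures explicitly (see also Ishi \cite{Is}), in the hope of reaching a statistical interpretation which would extend that of the Wishart distribution.

A basic statistical property of the Wishart distribution is the independence of a sum and a quotient. Lukacs \cite{Lu} showed that on the half-line this property characterizes the gamma distributions. On a cone, the quotient of $X$ by $X+Y$ depends on a division algorithm, which for matrices is a choice of factorization $z=W(z)W(z)^{\top}$. Olkin and Rubin \cite{OR}, and then Casalis and Letac \cite{CL}, characterized the Wishart distributions by assuming in addition that the law of the quotient is rotation invariant. Bobecka and Weso\l owski \cite{BW} replaced invariance by the existence of positive, twice differentiable densities, for the symmetric square root. Under similar hypotheses, Hassairi, Lajmi and Zine \cite{HLZ} found that the Cholesky algorithm leads to the absolutely continuous Riesz distributions. The regularity of the densities was weakened in \cite{Ko13,Gs}. Ko\l odziejek \cite{Ko16} treated homogeneous differentiable algorithms with positive continuous densities, and stated two open problems. Can the invariance and the densities be removed at the same time? Is there an algorithm which characterizes distributions other than the Riesz ones?

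This paper answers both questions, in a setting which includes the singular Riesz distributions. We assume that $X+Y$ is invertible, that $X$ is not concentrated on an affine hyperplane, and that $Y$ is invertible with positive probability. For an arbitrary Borel algorithm, we show that independence of the sum and the quotient forces $X$ and $Y$ to be Riesz, and we give the exact condition linking the algorithm to the parameters (Theorem \ref{main}). The laws of $X$ so obtained are all the Riesz distributions, singular or not, which are not carried by a proper face of the cone. For a sample with more terms than the rank, every term is allowed to be singular (Corollary \ref{sample}). For two terms which are both singular, the statement is false in this generality (Remark \ref{limits}).

The proof magnifies the law of $X$ near the vertex of the cone. This is a counterpart, for measures, of a passage to the limit made for densities in \cite{Ko16}. The limit is recognized as a Riesz measure by its symmetries, in the spirit of \cite{HL01}. The law of $Y$ then solves a convolution equation, which gives it a smooth density. When $X$ is singular, however, independence may control this density only in directions of rank one. We therefore prove a rigidity theorem saying that these directions suffice (Theorem \ref{rigid}).

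\section{Preliminaries}

We first fix the notation and recall some facts from Faraut and Kor\'anyi \cite{FK}. We then prove the results on Riesz measures and generalized powers which are needed in Section 3.

Let $V$ be a simple Euclidean Jordan algebra of rank $r\geq2$, dimension $n$ and Peirce constant $d$, with unit $e$, scalar product $\langle x,y\rangle=\tr(xy)$ and quadratic representation $P$. Its symmetric cone is $\Omega$, and $x\leq y$ means $y-x\in\overline\Omega$. Let $G$ be the group of all linear automorphisms of $\Omega$, and $K$ the stabilizer of $e$. The group $K$ is compact and consists of the automorphisms of $V$. The map $g\mapsto ge$ from $G$ onto $\Omega$ is proper, and
\[
\det(gx)=\det(ge)\det x,\qquad \langle (gy)^{-1},gx\rangle=\langle y^{-1},x\rangle
\qquad(g\in G,\ x\in V,\ y\in\Omega).
\]
The image of a measure $\mu$ under $g$ is written $g\mu$, and $\propto$ means equality up to a positive constant.

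A \emph{multiplication algorithm} is a map $w:\Omega\to G$ such that $w(z)e=z$ for all $z$. The corresponding division algorithm is $z\mapsto w(z)^{-1}$. One example is the square root algorithm $w(z)=P(z^{1/2})$.

Given a Jordan frame $(c_1,\dots,c_r)$, put $e_l=c_1+\dots+c_l$. The principal minor $\Delta_l(x)$ is the determinant of $P(e_l)x$ in the subalgebra $P(e_l)V$. It is an irreducible polynomial of degree $l$. For $s\in\mathbb R^r$, the generalized power is
\[
\Delta_s=\Delta_1^{s_1-s_2}\cdots\Delta_{r-1}^{s_{r-1}-s_r}\Delta_r^{s_r}.
\]
The triangular group $T$ of the frame acts simply transitively on $\Omega$. We write $t_z$ for its element sending $e$ to $z$, so that $z\mapsto t_z$ is the Cholesky algorithm. We have $\Delta_s(tx)=\Delta_s(te)\Delta_s(x)$ for $t\in T$, and every continuous positive character of $T$ is of the form $t\mapsto\Delta_s(te)$.

The set $\Xi$ consists of the vectors $s$ with
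\[
s_i=u_i+\frac d2\,\#\{j<i;\ u_j>0\},\qquad (u_1,\dots,u_r)\in[0,\infty)^r .
\]

\begin{theorem}[Gindikin \cite{Gi}; see {\cite[Chapter VII]{FK}}]\label{gind}
There is a positive measure $R_s$ such that
\[
\int e^{-\langle y^{-1},x\rangle}R_s(dx)=\Delta_s(y)\qquad(y\in\Omega)
\]
if and only if $s\in\Xi$. This measure is carried by $\overline\Omega$.
\end{theorem}

For $\sigma\in\Omega$, the Riesz distribution $R(s,\sigma)$ is the probability proportional to $e^{-\langle\sigma,x\rangle}R_s(dx)$. It is a Wishart distribution when $s_1=\dots=s_r$. Let $\Xi^\circ$ be the set of $s$ with $s_i>(i-1)d/2$ for all $i$. The function $e^{-\langle\sigma,x\rangle}\Delta_{s-n/r}(x)$ is integrable on $\Omega$ exactly when $s\in\Xi^\circ$, and then $R_s\propto\Delta_{s-n/r}(x)\mathbf 1_\Omega(x)dx$. For $s\in\Xi\setminus\Xi^\circ$, the measure $R_s$ is carried by $\partial\Omega$.

We call a measure, or a random variable, \emph{nondegenerate} if it is not concentrated on an affine hyperplane of $V$.

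\begin{proposition}\label{riesz}
Let $s\in\Xi$. Then $R_s$ is nondegenerate if and only if $s_1>0$. In that case:

i) the support of $R_s$ contains every element of $\overline\Omega$ of rank at most one, and it contains no other element only if $s=(s_1,\frac d2,\dots,\frac d2)$;

ii) if $\sigma\in V$ and $e^{-\langle\sigma,x\rangle}R_s(dx)$ is finite, then $\sigma\in\Omega$;

iii) for each $k$, the measure $R_s^{*j}=R_{js}$ has a density of class $C^k$ on $V$ for all large integers $j$.
\end{proposition}

\begin{proof}
If $s_1=0$, then $\Delta_s((e+c_1)^{-1})=\Delta_s(e)$. Hence $R_s$ is carried by the face $\{x\in\overline\Omega;\ \langle c_1,x\rangle=0\}$. From now on let $s_1>0$, so that all the $s_i$ are positive. Nondegeneracy will follow from i).

i) Write $s=(s_1,\frac d2,\dots,\frac d2)+\tilde s$, where $\tilde s\in\Xi$ corresponds to $(0,u_2,\dots,u_r)$. By \cite[Theorem 3.2]{HL17}, the Riesz measure of the first summand is, up to a constant, the image of $a^{s_1-1}da\,dv$ under
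\begin{equation}\label{rankone}
(a,v)\longmapsto ac_1+\sqrt a\,v+(e-c_1)v^2\qquad(a>0,\ c_1v=v/2).
\end{equation}
The range of this map is dense in the set of elements of $\overline\Omega$ of rank one \cite[Proposition 3.1]{HL17}. The support of $R_{\tilde s}$ is a closed cone, so it contains $0$. This gives the first assertion. If $\tilde s\neq0$, that support also contains some $x\neq0$ with $\langle c_1,x\rangle=0$. Then $c_1+x$ lies in $\supp R_s$ and has rank at least two.

ii) Suppose that $\sigma\notin\Omega$, and let $a_0\geq0$ be such that $\sigma+a_0e\in\partial\Omega$. Put $y_a=(\sigma+ae)^{-1}$ and let $a\downarrow a_0$. Then $\Delta_s(y_a)$ stays bounded by hypothesis. On the other hand, $y_a\geq\delta e$ for some $\delta>0$. The ratios $\Delta_i(y_a)/\Delta_{i-1}(y_a)$, with $\Delta_0=1$, are therefore at least $\delta$, and their product $\det y_a$ tends to infinity. As all $s_i>0$, we get $\Delta_s(y_a)\to\infty$, a contradiction.

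iii) For $p$ large, the function $(\det x)^{p-n/r}\mathbf 1_\Omega(x)$ is of class $C^k$. For $j$ large, $js-p\in\Xi^\circ$ and $R_{js}=R_{(p,\dots,p)}*R_{js-p}$. Finally, the convolution of a $C^k$ function with a Radon measure is $C^k$ when both are supported in $\overline\Omega$.
\end{proof}

Let $w$ be a multiplication algorithm. We say that $f\in C^\infty(\Omega)$ is \emph{adapted} to $w$ if the function
\[
(\epsilon,c)\longmapsto f\bigl(w(z)(e-\epsilon c)\bigr)-f(z),\qquad 0\leq\epsilon<1,\quad c\text{ a primitive idempotent},
\]
is the same for Lebesgue almost all $z\in\Omega$.

\begin{theorem}\label{rigid}
If finitely many functions are adapted to the same algorithm, then there is one Jordan frame in which each of them has the form $\log\Delta_\tau+\mathrm{const}$, with $\tau\in\mathbb R^r$.
\end{theorem}

\begin{proof}
We use the geometry of $\Omega$ as a symmetric space (see \cite{He}). Let $\mathfrak g\subset\mathrm{End}(V)$ be the Lie algebra of $G$, with the invariant form $B(\xi,\eta)=\Tr(\xi\eta)$. For $y\in\Omega$, let $\mathfrak k_y$ be the isotropy algebra and $\mathfrak p_y$ its orthogonal complement. The form $B$ is negative definite on $\mathfrak k_y$ and positive definite on $\mathfrak p_y$. Identifying $\mathfrak p_y$ with the tangent space at $y$ through $\xi\mapsto\xi y$, we obtain a complete $G$-invariant metric. Its geodesics are the curves $e^{t\xi}y$, $\xi\in\mathfrak p_y$. Along such a curve, parallel transport is given by $e^{t\xi}$, and the Jacobi equation in a parallel frame is $J''=(\ad\xi)^2J$. Let $\mathcal L$ be the Laplace--Beltrami operator.

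Consider first a single adapted function $f$. Define $M:\Omega\to\mathfrak g$ by
\[
B(M(y),\xi)=df_y(\xi y)\qquad(\xi\in\mathfrak g).
\]
Thus $M(y)\in\mathfrak p_y$ is the gradient of $f$ at $y$.

\emph{Step 1. The map $M$ takes its values in one adjoint orbit $\mathcal O$ of $G$, and $\mathcal Lf$ is constant.}

Put $f_z=f\circ w(z)$, for $z$ outside the exceptional null set. The primitive idempotents span $V$, so the differential of $f_z$ at $e$ does not depend on $z$. Hence $M(z)=\Ad(w(z))m_0$ for a fixed $m_0$. By continuity and the properness of $g\mapsto ge$, we have $M(y)\in\mathcal O=\Ad(G)m_0$ for every $y$. Likewise $df_y(y)$ is a constant $p$, so $f(ay)=f(y)+p\log a$ for $a>0$.

Let $Q_z$ be the ordinary Hessian of $f_z$ at $e$. Neither $Q_z(e,e)=-p$ nor $\int_KQ_z(kc_1,kc_1)\,dk$ depends on $z$. The $K$-invariant quadratic forms on $V$ are spanned by $(\tr x)^2$ and $\tr(x^2)$. Consequently these two independent functionals span the $K$-invariant linear functionals of a Hessian. The second order part of $\mathcal L$ at $e$ is such a functional. Therefore $\mathcal Lf(z)=\mathcal Lf_z(e)$ does not depend on $z$.

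\emph{Step 2. An identity for the Riemannian Hessian.}

Fix $y$ and put $m=M(y)$. Let $A$ be the Riemannian Hessian of $f$ at $y$, viewed as a symmetric operator on $\mathfrak p_y$. Let $D$ be the nonnegative square root of $(\ad m)^2$ on $\mathfrak p_y$. We claim that
\begin{equation}\label{AD}
A^2=D^2 .
\end{equation}
The argument is the classical one for Jacobi fields without zeros (compare Green \cite{Gr}).

By Step 1 the gradient of $f$ has constant length. Its flow is therefore complete, and its trajectories are geodesics. In a parallel frame, the differential at $y$ of the flow at time $t$ is
\[
J(t)=\cosh(tD)+\frac{\sinh(tD)}{D}A=\frac{\sinh(tD)}{D}\bigl(D\coth(tD)+A\bigr),
\]
the functions of $D$ being extended by continuity at $0$. Since $J(t)$ is invertible, the symmetric operator $D\coth(tD)+A$ is invertible for all $t\ne0$. It is positive definite for small $t>0$, hence for all $t>0$, and similarly it is negative definite for $t<0$. Letting $t\to\pm\infty$, we obtain $D+A\geq0$ and $D-A\geq0$.

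As $\mathcal Lf$ is constant, Liouville's formula shows that $\log\mathrm{Det}\,J(t)$ is linear in $t$. Its second derivative at $0$ gives
\[
0=\Tr(D^2-A^2)=\Tr\bigl((D+A)(D-A)\bigr).
\]
Both factors are nonnegative, so $(D+A)(D-A)=0$. The symmetric part of this equality is (\ref{AD}).

\emph{Step 3. The number $B(M(y),M(y'))$ does not depend on $y,y'$.}

For $\xi\in\mathfrak p_y$ we have $M(e^{t\xi}y)=\Ad(e^{t\xi})(m+tA\xi+o(t))$. Hence
\[
dM_y(\xi)=A\xi+[\xi,m]\ \in\ \mathfrak p_y\oplus\mathfrak k_y .
\]
Let $E_y$ be the range of $dM_y$. From (\ref{AD}) we get
\[
B(dM_y(\xi),dM_y(\eta))=B((A^2-D^2)\xi,\eta)=0,\qquad [m,dM_y(\xi)]=-dM_y(A\xi),
\]
and $\dim E_y=\operatorname{rank}D$. The operator $\ad m$ is diagonalizable and exchanges $\mathfrak p_y$ and $\mathfrak k_y$. Thus $T_m\mathcal O=[\mathfrak g,m]$ has dimension $2\operatorname{rank}D$, and on this space $B$ is nondegenerate and $\ad m$ is invertible. It follows that $E_y$ is its own orthogonal in $T_m\mathcal O$, and that $[m,E_y]=E_y$.

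The map $M$ has constant rank $\frac12\dim\mathcal O$. It therefore sends a small neighbourhood of $y$ onto a submanifold $\mathcal N$ of the pseudo-Riemannian manifold $(\mathcal O,B)$. For vector fields $\xi,\eta,\zeta$ tangent to $\mathcal N$, every term of the Koszul formula for $B(\nabla_\xi\eta,\zeta)$ vanishes. As each tangent space of $\mathcal N$ is its own orthogonal, $\nabla_\xi\eta$ is tangent to $\mathcal N$. So $\mathcal N$ is totally geodesic, and near $m$ it is the image of a neighbourhood of $0$ in $E_y$ under the exponential map of $\mathcal O$.

The isometries $e^{t\ad m}$ of $\mathcal O$ fix $m$ and preserve $E_y$. Hence they preserve the germ of $\mathcal N$ at $m$. For $y'$ near $y$ and $m'=M(y')$, this gives $[m,m']\in E_{y'}$. Every $\eta\in E_{y'}$ can be written $[m',\eta']$ with $\eta'\in E_{y'}$, and so
\[
B(m,\eta)=B([m,m'],\eta')=0 .
\]
Thus $y'\mapsto B(m,M(y'))$ is constant near $y$. This function is the derivative of $f$ along a Killing field. It is harmonic because $\mathcal Lf$ is constant, hence real analytic, hence constant on $\Omega$. Its value is $B(m,m)=B(m_0,m_0)$.

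\emph{Step 4. The Jordan frame.}

Let $\mathfrak s$ be the span of the $M(y)$, and $\mathfrak s_0$ the span of their differences. Step 3 says that $B(\mathfrak s,\mathfrak s_0)=0$. For $\xi\in\mathfrak s$, the function $f\circ e^{t\xi}-f$ is then constant, so $M(e^{t\xi}y)=\Ad(e^{t\xi})M(y)$. Differentiation gives $[\mathfrak s,\mathfrak s]\subset\mathfrak s_0$. By Cartan's criterion, $\mathfrak s$ is a solvable Lie algebra. Its weights on $V\otimes\mathbb C$ are real, because the $M(y)$ have real eigenvalues. Hence $\mathfrak s$ is triangular in some real basis of $V$.

The maximal connected triangular subgroups of a linear Lie group are conjugate (Vinberg \cite{Vi}; see also Mostow \cite{Mo}). In $G$ they are the groups $kTk^{-1}$, $k\in K$. We can therefore choose the frame so that $\mathfrak s$ lies in the Lie algebra $\mathfrak t$ of $T$. The form $B$ is positive semidefinite on $\mathfrak t$ and vanishes on $\mathfrak s_0$, so $B(\mathfrak t,\mathfrak s_0)=0$. Consequently $f(ty)-f(y)$ does not depend on $y$, for each $t\in T$. It is the logarithm of a character of $T$, and $f=\log\Delta_\tau+\mathrm{const}$.

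Finally, consider several adapted functions. Up to a constant, each is a linear combination of logarithms of minors, relative to its own frame. Logarithms of pairwise nonproportional irreducible polynomials are linearly independent modulo constants. Choose a linear combination of the functions in which none of the minors that occur cancels. This combination is adapted, so all those minors are proportional to principal minors of a single frame.
\end{proof}

\begin{proposition}\label{algo}
The function $\log\Delta_\tau$ is adapted to $w$ if and only if, for every $l<r$ with $\tau_l\neq\tau_{l+1}$, the idempotent $w(z)^{-1}t_ze_l$ is the same for almost all $z$.
\end{proposition}

\begin{proof}
Write $w(z)=t_zk_z$ with $k_z\in K$, and put $\tau_{r+1}=0$. If $c$ is a primitive idempotent, $P(e_l)c$ has rank at most one and trace $\langle e_l,c\rangle$. Hence
\[
\frac{\Delta_\tau(w(z)(e-\epsilon c))}{\Delta_\tau(z)}
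=\prod_{l=1}^r\bigl(1-\epsilon\langle k_z^{-1}e_l,c\rangle\bigr)^{\tau_l-\tau_{l+1}},
\]
and the condition is sufficient. Conversely, suppose that this function is the same for $z$ and $z'$. For $c$ in a dense set, the numbers $\langle k_z^{-1}e_l,c\rangle$ are positive and strictly increasing in $l$, and so are those for $z'$. Comparing the poles of the logarithmic derivatives in $\epsilon$, we find $\langle k_z^{-1}e_l,c\rangle=\langle k_{z'}^{-1}e_l,c\rangle$ whenever $\tau_l\ne\tau_{l+1}$. These $c$ span $V$.
\end{proof}

\section{Characterization of the Riesz distributions}

In this section $w$ is a Borel multiplication algorithm, and $X,Y$ are independent random elements of $\overline\Omega$ whose sum lies in $\Omega$ almost surely. We put
\[
S=X+Y,\qquad U=w(S)^{-1}X,
\]
so that $0\leq U\leq e$ and $Y=w(S)(e-U)$. The laws of $X,Y,S,U$ are denoted by $\mu,\nu,\lambda,\beta$. We first identify $\mu$ under the hypothesis
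\begin{center}
(H)\quad $X$ is nondegenerate, $Y\in\Omega$ almost surely, and $U$ is independent of $S$,
\end{center}
and then pass to the full statement.

Several times we shall multiply the underlying probability by a weight and normalize. If the weight is a function of $S$ times a function of $U$, then $S$ and $U$ remain independent. The same remark applies to $X$ and $Y$.

For $0\leq u\leq e$, put $q(u)=\langle(e-u)^{-1},u\rangle$ if $e-u\in\Omega$, and $q(u)=+\infty$ otherwise. This function is continuous with values in $[0,+\infty]$, and $q(u)\geq\tr u$. Moreover
\[
q(U)=\langle Y^{-1},X\rangle .
\]
Set $\mathcal X=\supp\mu$, $\mathcal Y=\Omega\cap\supp\nu$ and $\mathcal U=\{u\in\supp\beta;\ q(u)<\infty\}$.

\begin{proposition}\label{support}
Under (H), we have $0\in\mathcal U$. Moreover, there is a nonempty open cone $C\subset\Omega$ such that every $v\in C$ is a limit of $y_N/N$, as $N\to\infty$, with $y_N\in\mathcal Y$.
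\end{proposition}

\begin{proof}
We start with two facts.

(a) If $x\in\mathcal X$ and $y\in\mathcal Y$, then $x=gu$ and $y=g(e-u)$ for some $g\in G$ and $u\in\mathcal U$.

(b) If $z\in\mathcal X+\mathcal Y$ and $u\in\mathcal U$, there is $g\in G$ with $ge=z$, $gu\in\mathcal X$ and $g(e-u)\in\mathcal Y$.

\noindent Indeed, (a) holds for almost every pair $(x,y)$. By independence, (b) holds with $g=w(z)$ for $\lambda$-almost every $z$ and all $u\in\mathcal U$. Both pass to the supports by the properness of $g\mapsto ge$. In either case the pair $x=gu$, $y=g(e-u)$ satisfies
\[
\langle y^{-1},x\rangle=q(u),\qquad \det y=\det(x+y)\det(e-u).
\]

Let $u_0$ minimize $q$ on $\mathcal U$, and put $q_0=q(u_0)$. We claim that
\begin{equation}\label{detmax}
u\in\mathcal U,\ q(u)>q_0\quad\Longrightarrow\quad\det(e-u)<\det(e-u_0).
\end{equation}
Fix $z\in\mathcal X+\mathcal Y$, and let $z=x_0+y_0=x+y$ be the decompositions given by (b) for $u_0$ and $u$. They are distinct. By (a), $\langle y_0^{-1},x\rangle\geq q_0=\langle y_0^{-1},x_0\rangle$, that is, $\langle y_0^{-1},y-y_0\rangle\leq0$. The strict concavity of $\log\det$ gives $\det y<\det y_0$, which is (\ref{detmax}).

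Suppose that $q_0>0$. Choose affinely independent points $a_0,\dots,a_n$ of $\mathcal X$. For $y\in\mathcal Y$, all the numbers $\langle y^{-1},a_i\rangle$ are at least $q_0$. In particular $\|y^{-1}\|$ is bounded below on $\mathcal Y$. By affine independence, so is the difference between the largest and the smallest of these numbers. Thus there is $\eta>0$ such that each $y\in\mathcal Y$ satisfies $\langle y^{-1},a_i\rangle\geq q_0+\eta$ for some $i$. By (\ref{detmax}) and compactness, there is $\kappa>1$ such that
\[
\det(e-u_0)\geq\kappa\det(e-u)\qquad\text{for all $u\in\supp\beta$ with }q(u)\geq q_0+\eta .
\]
Apply (a) to $(a_i,y)$, and then (b) to $z=a_i+y$ and $u_0$. We obtain $y'\in\mathcal Y$ with
\[
y'\leq y+a_i,\qquad \det y'\geq\kappa\det y .
\]
Iteration gives a sequence in $\Omega$ whose trace grows at most linearly and whose determinant grows exponentially. This is impossible. Hence $q_0=0$ and $u_0=0$.

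Now (b) with $u=0$ gives $\mathcal X+\mathcal Y\subset\mathcal Y$. Take a basis of $V$ contained in $\mathcal X$. Then $\mathcal Y$ contains a translate of the additive semigroup generated by this basis, and we let $C$ be the open convex cone that it generates.
\end{proof}

The next result describes $X$ and $U$ near the vertex of the cone.

\begin{proposition}\label{vertex}
Assume (H). There are a Jordan frame, $s\in\Xi$, a positive multiple $\mu_0$ of $R_s$, and a nonzero Radon measure $\beta_0$ with the following properties, where
\[
h(y)=\int e^{-\langle y^{-1},x\rangle}\mu_0(dx),\qquad h_0(y)=\int e^{-\langle y^{-1},u\rangle}\beta_0(du).
\]

i) $\lambda(dz)=h(z)\nu(dz)$.

ii) Along a sequence of integers $N\to\infty$, suitable multiples $\beta_N$ of the law of $NU$ converge vaguely to $\beta_0$.

iii) For $\lambda$-almost all $z$, $w(z)$ belongs to the closed set
\[
\mathcal G=\{g\in G;\ g\beta_0=\mu_0/h(ge)\}=\{g\in G;\ h\circ g=h(ge)h_0\}.
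\]
\end{proposition}

\begin{proof}
For real $N>0$, put $b(N)=\mathbb E\,e^{-Nq(U)}$, and let $\mathbb P_N$ be the probability with weight $e^{-Nq(U)}/b(N)$. Under $\mathbb P_N$, the variable $S$ still has law $\lambda$ and is independent of $U$. As $0\in\mathcal U$, we have $U\to0$ in probability when $N\to\infty$. Since $0\leq X\leq\tr(U)S$, we also have $S-Y\to0$ in probability.

Let $\mu_N$ be the original law of $NX$ divided by $b(N)$. The law of $(Y,NX)$ under $\mathbb P_N$ is
\begin{equation}\label{joint}
e^{-\langle y^{-1},x\rangle}\nu(dy)\mu_N(dx).
\end{equation}
With $h_N(y)=\int e^{-\langle y^{-1},x\rangle}\mu_N(dx)$, we therefore have
\begin{equation}\label{weak}
h_N\nu\longrightarrow\lambda\quad\text{weakly}.
\end{equation}
The function $h_N$ is nondecreasing for the order of the cone, so $h_N(y)\,\nu(y+\Omega)\leq1$. By Proposition \ref{support}, $\nu(y+\Omega)>0$ for every $y\in\Omega$. The Laplace transforms of the $\mu_N$ are thus bounded at each point of $\Omega$. Along a sequence of integers, $\mu_N$ converges vaguely to a measure $\mu_0$, and $h_N\to h$ locally uniformly on $\Omega$ (the bound at $2y$ controls the tails at $y$). From now on, $N$ runs through this sequence or a subsequence. By (\ref{weak}), $\lambda=h\nu$. In particular $\mu_0\neq0$, and $h$ is positive and real analytic.

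We next show that $h$ is homogeneous. For $a>0$ we have
\[
h_{N/a}(y)=h_N(ay)\,b(N)/b(N/a).
\]
Applying (\ref{weak}) to $N/a$, we find that $h(ay)=\rho(a)h(y)$ for all $y\in\mathcal Y$, where $\rho$ is positive and continuous. Given $a'>0$ and $0<\epsilon<1$, Proposition \ref{support} provides $y,y'\in\mathcal Y$ with $(1-\epsilon)a'y\leq y'\leq(1+\epsilon)a'y$. By monotonicity,
\[
\frac{\rho((1-\epsilon)aa')}{\rho((1+\epsilon)a')}\leq\frac{h(ay')}{h(y')}=\rho(a)\leq\frac{\rho((1+\epsilon)aa')}{\rho((1-\epsilon)a')}.
\]
Hence $\rho$ is multiplicative, say $\rho(a)=a^p$. The identity $h(ay)=a^ph(y)$ then holds for all positive multiples $y$ of elements of $\mathcal Y$. It extends to $C$ by continuity and to $\Omega$ by analyticity.

The probabilities (\ref{joint}) converge vaguely on $\Omega\times V$ to a probability, hence weakly. As $S-Y\to0$, the law of $(S,NX)$ under $\mathbb P_N$ converges to
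\begin{equation}\label{lim}
\lambda(dz)\,\frac{e^{-\langle z^{-1},x\rangle}\mu_0(dx)}{h(z)} .
\end{equation}
In particular $\tr(NU)=\langle S^{-1},NX\rangle$ is tight. Along a subsequence, the law of $NU$ under $\mathbb P_N$ has a weak limit, which we write as $e^{-\tr u}\beta_0(du)$. Thus $h_0(e)=1$. Since $Nq(u/N)\to\tr u$ locally uniformly, ii) holds with $\beta_N$ equal to the original law of $NU$ divided by $b(N)$.

We can compute the limit (\ref{lim}) in a second way. We have $NX=w(S)(NU)$, where $S$ has the fixed law $\lambda$ and is independent of $NU$. Conditioning on $S$ and using dominated convergence, we see that the conditional law in (\ref{lim}) is the image of $e^{-\tr u}\beta_0(du)$ under $w(z)$, for $\lambda$-almost all $z$. This uses no continuity of $w$. As $\langle z^{-1},w(z)u\rangle=\tr u$, we obtain $w(z)\beta_0=\mu_0/h(z)$. The two descriptions of $\mathcal G$ agree by the uniqueness of Laplace transforms, and iii) follows.

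It remains to identify $\mu_0$. The set $\mathcal G$ is a coset of the closed group $H=\{g\in G;\ h\circ g\propto h\}$, which contains the positive scalars. So $\mathcal Ge$ is an orbit of $H$, and it is closed in $\Omega$ by properness. It contains $\Omega\cap\supp\lambda=\mathcal Y$, and therefore $C$. An orbit with an interior point is open. Hence $\mathcal Ge=\Omega$, and there is a multiplication algorithm with all its values in $\mathcal G$. The function $\log h$ is adapted to this algorithm. By Theorem \ref{rigid}, $h\propto\Delta_s$ in some frame. By Theorem \ref{gind}, $s\in\Xi$ and $\mu_0\propto R_s$.
\end{proof}

We now recover the whole law of $X$ from its behaviour at the vertex.

\begin{theorem}\label{lawX}
Assume (H), and take the frame and the parameter $s$ of Proposition \ref{vertex}. Then $s_1>0$ and $\mu=R(s,\sigma)$ for some $\sigma\in\Omega$. Moreover,
\begin{equation}\label{iter}
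\mu^{*j}*\nu\propto\Delta_{js}\,\nu\qquad(j=0,1,2,\dots).
\end{equation}
\end{theorem}

\begin{proof}
By Proposition \ref{vertex} iii), $h(Y)=h(S)h_0(e-U)$ almost surely. Let $\mathbb Q_j$ be the probability with weight proportional to
\[
e^{-\tr X}\cdot e^{-\tr Y}h(Y)^j=e^{-\tr S}h(S)^j\cdot h_0(e-U)^j .
\]
The weight is bounded, because $h$ is nondecreasing and homogeneous. Under $\mathbb Q_j$, both pairs $(X,Y)$ and $(S,U)$ are independent. The law of $X$ is $\mu'\propto e^{-\tr x}\mu(dx)$, and that of $Y$ is $\nu_j\propto e^{-\tr y}h(y)^j\nu(dy)$. Since $\lambda=h\nu$, the law of $S$ is $\nu_{j+1}$. Thus $\nu_{j+1}=\mu'*\nu_j$, so that $\nu_j=\mu'^{*j}*\nu_0$. This is (\ref{iter}).

The mean $\bar x$ of $\mu'$ exists, and it lies in $\Omega$ by nondegeneracy. By the law of large numbers, $S/j\to\bar x$ in probability under $\mathbb Q_j$. The random elements $g_j=w(S)/j$ of $\mathcal G$ are therefore tight, and so are the variables $jU=g_j^{-1}X$. Take $j$ in a subsequence of the sequence of Proposition \ref{vertex} ii), along which $(g_j,jU)$ converges in law to a pair $(g,U')$. Then $g$ and $U'$ are independent, $g\in\mathcal G$, $ge=\bar x$, and $gU'$ has law $\mu'$.

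Under $\mathbb Q_j$, the law of $jU$ is proportional to $h_0(e-u/j)^j\beta_j(du)$. Let $\zeta=\nabla\log h_0(e)$, the gradient now being the Euclidean one. Then $h_0(e-u/j)^j\to e^{-\langle\zeta,u\rangle}$ locally uniformly. Hence the law of $U'$ is proportional to $e^{-\langle\zeta,u\rangle}\beta_0(du)$.

For $g\in\mathcal G$ with $ge=\bar x$, differentiation of $h\circ g=h(\bar x)h_0$ gives
\[
\langle\zeta,u\rangle=\langle\nabla\log h(\bar x),gu\rangle .
\]
So the conditional law of $gU'$ given $g$ is proportional to $e^{-\langle\nabla\log h(\bar x),x\rangle}\mu_0(dx)$, whatever the value of $g$. It follows that $\mu\propto e^{-\langle\sigma,x\rangle}R_s(dx)$ with $\sigma=\nabla\log h(\bar x)-e$. Proposition \ref{riesz} gives $s_1>0$ and $\sigma\in\Omega$.
\end{proof}

We can now prove the main result.

\begin{theorem}\label{main}
Let $w$ be a Borel multiplication algorithm, and let $X,Y$ be independent random elements of $\overline\Omega$ with $X+Y\in\Omega$ almost surely. Suppose that $X$ is not concentrated on an affine hyperplane and that $\mathbb P(Y\in\Omega)>0$. Then
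\[
X+Y\quad\text{and}\quad w(X+Y)^{-1}X
\]
are independent if and only if there exist a Jordan frame, $\sigma\in\Omega$, $s\in\Xi$ with $s_1>0$, and $s'\in\Xi^\circ$ such that:

i) $X$ has law $R(s,\sigma)$ and $Y$ has law $R(s',\sigma)$;

ii) for every $l<r$ with $(s_l,s'_l)\neq(s_{l+1},s'_{l+1})$, the idempotent $w(z)^{-1}t_ze_l$ is the same for Lebesgue almost all $z\in\Omega$.
\end{theorem}

\begin{proof}
Suppose that $S$ and $U$ are independent. The event $\{Y\in\Omega\}=\{e-U\in\Omega\}$ is independent of $S$, so $\mu*\nu=\mu*\nu(\cdot\mid\Omega)$. Taking Laplace transforms, we get $\nu(\Omega)=1$. Thus (H) holds, and $\mu=R(s,\sigma)$ by Theorem \ref{lawX}.

Put $\tilde\nu=e^{\langle\sigma,y\rangle}\nu(dy)$. Then (\ref{iter}) reads
\begin{equation}\label{smooth}
R_{js}*\tilde\nu\propto\Delta_{js}\,\tilde\nu .
\end{equation}
By Proposition \ref{riesz} iii), $\tilde\nu$ has a density $\varphi$ which is $C^\infty$ on $\Omega$. We set $\varphi=0$ outside $\Omega$, and $\Omega_+=\{\varphi>0\}$. The measure $\lambda=h\nu$ is equivalent to Lebesgue measure on $\Omega_+$.

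The law of $(X,S)$ is proportional to $e^{-\langle\sigma,z\rangle}\varphi(z-x)\mu_0(dx)dz$. The conditional law of $X$ given $S=z$ is therefore
\[
\kappa\,\frac{\varphi(z-x)}{\varphi(z)}\,\frac{\mu_0(dx)}{h(z)},
\]
with a constant $\kappa$ which does not depend on $z$. By independence, this conditional law is also $w(z)\beta$. Proposition \ref{vertex} iii) now gives
\[
\beta(du)=\kappa\,\frac{\varphi(w(z)(e-u))}{\varphi(z)}\,\beta_0(du)\qquad\text{for almost all }z\in\Omega_+ .
\]
The measure $\beta_0$ is a multiple of the image of $R_s$ under an element of $G$. By Proposition \ref{riesz} i), its support contains all the elements of $\overline\Omega$ of rank at most one. Continuous densities of the same measure agree on the support. Hence there is a continuous function $F$, with $F(0,c)=1$, such that for almost all $z\in\Omega_+$,
\begin{equation}\label{cone}
\varphi\bigl(w(z)(e-\epsilon c)\bigr)=\varphi(z)F(\epsilon,c)
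\end{equation}
for all $0\leq\epsilon<1$ and all primitive idempotents $c$.

Let us show that $\Omega_+=\Omega$. Fix $\epsilon>0$ such that $F(\epsilon,c)>0$ for all $c$. By (\ref{cone}) and properness, for every $z\in\Omega_+$ there is $g\in G$ with $ge=z$ and $g(e-\epsilon c)\in\Omega_+$ for all $c$. Since $K$ permutes the primitive idempotents, we may take $g=P(z^{1/2})$. So we can multiply any one eigenvalue of $z$ by $1-\epsilon$ without leaving $\Omega_+$. Consequently $(1-\epsilon)\Omega_+\subset\Omega_+$. Also, (\ref{smooth}) with $j$ large shows that $\varphi(z)>0$ if and only if $\nu(z-\Omega)>0$. Hence $\Omega_++\Omega\subset\Omega_+$. These two inclusions give $\Omega_+=\Omega$.

Now $\log\varphi$ is adapted to $w$ by (\ref{cone}), and $\log h$ is adapted to $w$ by Proposition \ref{vertex} iii). Theorem \ref{rigid} provides a frame in which both $h$ and $\varphi$ are multiples of generalized powers. We use this frame, and write $h\propto\Delta_s$ and $\varphi\propto\Delta_{s'-n/r}$. Theorem \ref{gind} and Proposition \ref{riesz} again give $s\in\Xi$ and $s_1>0$. Since $\nu$ is finite, $s'\in\Xi^\circ$. This proves i), and ii) follows from Proposition \ref{algo}.

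Conversely, assume i) and ii). Under the diagonal action of $t\in T$, the measure $R_s\otimes R_{s'}$ is multiplied by $\Delta_{s+s'}(te)^{-1}$, while $t_{x+y}^{-1}x$ is unchanged. For a Borel set $E$, consider the measure
\[
A\longmapsto(R_s\otimes R_{s'})\{(x,y);\ x+y\in A,\ t_{x+y}^{-1}x\in E\}
\]
on $\Omega$. Its density with respect to $R_{s+s'}$ is $T$-invariant, hence constant. So there is a probability $\beta_T$ such that the image of $R_s\otimes R_{s'}$ under $(x,y)\mapsto(x+y,x)$ is
\[
R_{s+s'}(dz)\,(t_z\beta_T)(dx).
\]
In particular, the conditional law of $X$ given $S=z$ is $t_z\beta_T$.

Let $K_0$ be the subgroup of $K$ which fixes the idempotents $e_l$ occurring in ii). Each $k\in K_0$ preserves $\Delta_s$ and $\Delta_{s'}$, and hence $R_s$ and $R_{s'}$. Thus $kt_z\beta_T=t_{kz}\beta_T$ for almost all $z$. By continuity this holds at $z=e$, so $k\beta_T=\beta_T$. Condition ii) says that $w(z)\in t_zK_0k_0$ almost everywhere, for a fixed $k_0\in K$. The conditional law of $U$ given $S=z$ is then $k_0^{-1}\beta_T$, which does not depend on $z$.
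\end{proof}

\begin{corollary}\label{two}
Let $X$ and $Y$ satisfy the hypotheses of Theorem \ref{main}.

a) For the Cholesky algorithm of a given frame, $S$ and $U$ are independent if and only if $X$ and $Y$ have Riesz distributions for that frame, with the same scale.

b) For the square root algorithm, $S$ and $U$ are independent if and only if $X$ and $Y$ have Wishart distributions with the same scale.
\end{corollary}

\begin{proof}
In both cases the stated laws satisfy ii) trivially, so only necessity needs a proof.

a) If $f$ is adapted to $z\mapsto t_z$, the differential of $f\circ t_z$ at $e$ does not depend on $z$. Then $t\mapsto f(te)-f(e)$ has a left invariant differential on $T$, so it is the logarithm of a character. Apply this to $\log h$ and $\log\varphi$.

b) Suppose that some $l<r$ occurs in ii). By continuity, $w(z)^{-1}t_ze_l=e_l$ for all $z$. Hence $\Delta_l(w(z)x)=\Delta_l(z)\Delta_l(x)$, and $x=z^{-1}$ gives $\Delta_l(z)\Delta_l(z^{-1})=1$. Take $z=e+c$, where $c$ is a primitive idempotent with $0<a=\langle e_l,c\rangle<1$. We get $(1+a)(1-a/2)=1$, which is false. So $s$ and $s'$ have constant coordinates.
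\end{proof}

With more than $r$ summands, no individual term has to be invertible.

\begin{corollary}\label{sample}
Let $w$ be a Borel multiplication algorithm and $m\geq r+1$. Let $X_1,\dots,X_m$ be independent nondegenerate random elements of $\overline\Omega$, whose sum $S$ lies in $\Omega$ almost surely. If each $w(S)^{-1}X_i$ is independent of $S$, then all the $X_i$ have Riesz distributions, with a common frame and a common scale. For the square root algorithm, these are Wishart distributions.
\end{corollary}

\begin{proof}
If $x\in\partial\Omega$, then $X_j$ lies outside the face generated by $x$ with positive probability, and $x+X_j$ then has a larger rank than $x$. So a sum of $r$ of the $X_j$ is invertible with positive probability. Theorem \ref{main} and Corollary \ref{two} thus apply to each pair $(X_i,S-X_i)$. The scale does not depend on $i$, because it is determined by the exponential decay of the density of $S$ along rays. By Proposition \ref{algo}, the logarithms of the generalized powers attached to the $X_i$ are all adapted to $w$. Theorem \ref{rigid} gives a common frame.
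\end{proof}

\begin{remark}\rm
Corollary \ref{sample} has a direct statistical reading. Let $\xi_1,\dots,\xi_m$, $m\geq r+1$, be independent symmetric random vectors of $\mathbb R^r$. Assume that none is concentrated on a set $\{\xi^\top a\xi=\mathrm{const}\}$ with $a$ symmetric and nonzero, and that $S=\sum\xi_i\xi_i^\top$ is almost surely invertible. Let $S=W(S)W(S)^\top$ be a Borel factorization. Suppose that each standardized observation $W(S)^{-1}\xi_i$ is independent of $S$. Then each $\xi_i\xi_i^\top$ has a singular Riesz distribution of rank one. By Proposition \ref{riesz} i) and (\ref{rankone}), $\xi_i$ has a density proportional to
\[
|v^\top\xi|^{2a_i-1}\exp(-\xi^\top\sigma\xi),\qquad a_i>0,
\]
where the unit vector $v$ and the positive definite matrix $\sigma$ do not depend on $i$. When $W(S)=S^{1/2}$, all the $a_i$ equal $1/2$, and the sample is Gaussian.
\end{remark}

\begin{remark}\label{limits}\rm
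a) The nondegeneracy of $X$ cannot be dropped from Theorem \ref{main}. Take $X=\gamma e$ and $Y=\gamma'e$, where $\gamma,\gamma'$ are independent gamma variables with the same scale. Then $S$ and $U$ are independent for every algorithm, but $X$ and $Y$ are not Riesz.

b) Neither can the hypothesis $\mathbb P(Y\in\Omega)>0$. Let $X$ be uniform on $n+1$ generic elements of $\overline\Omega$ of rank one, and $Y$ uniform on $n+1$ generic elements of rank $r-1$. Both are nondegenerate, and the sums $z=x+y$ are invertible and pairwise distinct. For each of them, $P(z^{-1/2})x$ is a primitive idempotent. We can therefore choose $w(z)$ so that $w(z)^{-1}x=c_1$, and then $U$ is constant.

c) For two singular summands, some further hypothesis is thus required, such as the invariance assumed in \cite{CL}. We have not classified that case for the square root or Cholesky algorithms.
\end{remark}

\end{document}
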